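# Polylogarithmic reduced-order models in two frames for optimal control of linear transport with finitely many actuators and subanalytic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformed proper orthogonal decomposition (tPOD) has been proposed as a way around the Kolmogorov barrier in optimal control. The available rank bound, however, requires the actuators to span an invariant subspace of the generator. We study unconstrained linear-quadratic tracking with finitely many actuators for transport equations with real analytic coefficients on a torus of any dimension. The actuators, the initial value and the target are bounded and subanalytic, so they may jump across curved interfaces. We prove that $\ell$ modes in two frames, one at rest and one following the uncontrolled flow, approximate the optimal state with error $O(\exp(-c\ell^{1/r}))$. The integer $r$ depends only on the equation, the actuators and the time horizon. We then construct a regularized Galerkin model in these frames whose optimal control and state have error $O(\delta)$ with $O(\log^{r+2}(1/\delta))$ modes. This holds for every positive control cost, without smallness conditions or basis updates. In general, both frames are needed. For a unitary evolution with one actuator, zero initial value and an optimal control that does not vanish initially, one frame with an optimally chosen path approximates the optimal state superalgebraically only if standard POD already does.

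**AMS subject classifications:** 35L02, 41A46, 49M41, 49N10, 65M15

## 1 Introduction

We ask how many transformed modes are needed to minimize

$$
J(u)=\frac12\int_0^T\|y(t)-y_{\mathrm d}(t)\|_H^2\,\mathrm dt+\frac\mu2\int_0^T|u(t)|^2\,\mathrm dt \tag{1}
$$

over $u\in L^2(0,T;\mathbb R^m)$, where $y$ is the mild solution of

$$
\dot y(t)=\mathcal Ay(t)+\mathcal Bu(t),\qquad y(0)=y_0,\qquad \mathcal Bu=\sum_{k=1}^m b_ku_k. \tag{2}
$$

Here $\mathcal A$ generates a strongly continuous group $\mathcal T$ on a real Hilbert space $H$. The actuators $b_k$ and the initial value $y_0$ lie in $H$, the target satisfies $y_{\mathrm d}\in L^2(0,T;H)$, and $\mu>0$. Our main example is the transport equation

$$
\partial_ty+f(x)\cdot\nabla y+f_0(x)y=\sum_{k=1}^m b_k(x)u_k(t)\qquad\text{on the torus }\mathbb T^d. \tag{3}
$$

Let $(\mathcal Sh)(t)=\int_0^t\mathcal T(t-s)h(s)\,\mathrm ds$. The unique optimal control $\bar u$ is characterized by

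$$
(\mu+\mathcal K)\bar u=g,\qquad \mathcal K:=\mathcal B^*\mathcal S^*\mathcal S\mathcal B,\qquad g:=\mathcal B^*\mathcal S^*\big(y_{\mathrm d}-\mathcal T(\cdot)y_0\big). \tag{4}
$$

We denote the optimal state by $\bar y$.

For parabolic problems, reduced-order models (ROMs) based on proper orthogonal decomposition (POD) come with error estimates for the optimal control [17, 23]. For transport and wave problems, fixed linear spaces are limited by slowly decaying Kolmogorov widths [14, 16]. Moving targets cause the same difficulty in parametric optimal control [18]. Shifted POD [21] and its generalization tPOD [5] let the modes move in one or several frames. Related approaches use transported subspaces [22] or Lagrangian coordinates [19].

Breiten, Burela and Schulze brought transformed modes into optimal control [6, 7, 8]. In [7], the starting point of this work, they analyze a Galerkin model with one frame. They prove that it is well posed for small controls and has an optimal control for large $\mu$. They also show that $m+1$ modes represent every state if the actuators span an $\mathcal A$-invariant subspace [7, Proposition 2.1]. For periodic advection, this restricts the actuators to trigonometric polynomials. When the modes are computed from snapshots, the basis is updated during the optimization, and these updates dominate the reported run times. It thus remains to decide whether transformed modes overcome the barrier for localized actuators, and whether a fixed small ROM can deliver the true optimal control. We are not aware of an earlier convergence rate for optimal controls computed with transformed modes.

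A localized actuator stays in place while the waves that it emits move away. This suggests using two frames, and our contributions are as follows.

- Under a piecewise analyticity condition on $\mathcal K$ and $g$ (Assumption 1), Theorem 3.3 shows that $O(\log^r(1/\delta))$ modes in two frames approximate $\bar y$ to accuracy $\delta$. For $r=1$, the convergence is exponential.
- Under the same assumption, Theorem 3.4 gives a Galerkin ROM whose optimal control and state have error $O(\delta)$. Its dimension is $O(\log^{r+2}(1/\delta))$, or $O(\log^{r+1}(1/\delta))$ for unitary groups. The modes are explicit. One basis serves all $\mu\ge\mu_0>0$ and all data satisfying the assumption with the same parameters.
- Theorem 3.6 bounds the state error of every one-frame approximation from below, whatever its path. It concerns unitary groups with one actuator, $y_0=0$, and an absolutely continuous optimal control with $\bar u(0)\ne0$.
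- Theorem 4.1 verifies Assumption 1 for (3) with analytic coefficients and bounded subanalytic data, in every dimension. In Example 4.2, one frame needs at least $c\,\delta^{-1/6}$ modes, whereas two frames need $O(\log(1/\delta))$.

Our ROM differs from that of [7] in three further respects. Its paths are prescribed, its mass matrix is regularized, and the term of the cost that is linear in $u$ is evaluated exactly.

Section 2 introduces the approximation classes and the Galerkin method. Section 3 contains the convergence results and the lower bound. Section 4 applies them to transport equations, and Section 5 lists open questions.

### Notation

We write $|\cdot|$ for Euclidean and spectral norms, $\|\cdot\|_{L^2}$ and $\|\cdot\|_\infty$ for norms in time, and $\mathbf 1_I$ for indicator functions. A piecewise $C^1$ function is right-continuous and may have finitely many jumps in $(0,T)$. Its norm $\|\cdot\|_{BV}$ is the sum of its supremum norm and its total variation. Spaces are complexified when needed. A sequence decays *superalgebraically* if it is $O(\ell^{-s})$ for every $s$. The positive constants $C,c$ may change from line to line.

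## 2 Model order reduction methods

Throughout, we assume that $\mathcal A=\mathcal A_0+\mathcal C$, with $\mathcal A_0$ skew-adjoint and $\mathcal C$ bounded and self-adjoint. The unitary case is $\mathcal C=0$. We have $\|\mathcal T(t)\|\le e^{\|\mathcal C\||t|}$, and hence

$$
\|(\sigma-\mathcal A)^{-1}\|\le1,\qquad\|(\sigma+\mathcal A^*)^{-1}\|\le1\qquad\text{for }\sigma\ge\sigma_0:=1+\|\mathcal C\|. \tag{5}
$$

The operator $\mathcal G(t):=\mathcal T(t)^*\mathcal T(t)$ is invertible and has the strong derivative $2\mathcal T(t)^*\mathcal C\mathcal T(t)$.

### 2.1 Approximation in one and two frames

The one-frame ansatz of [7] is

$$
Y(t)=\mathcal T(z(t))\sum_{i=1}^\ell\alpha_i(t)\phi_i. \tag{6}
$$

Let $E_1(\ell)$ be the infimum of $\|\bar y-Y\|_{L^2}$ over all modes $\phi_i\in H$ and all measurable amplitudes $\alpha_i$ and paths $z$. The restriction $z\equiv0$ gives the POD error $E_0(\ell)\ge E_1(\ell)$. We define $E_2(\ell)$ in the same way for the ansatz

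$$
Y(t)=\sum_{i=1}^{\ell_0}\alpha_i(t)\phi_i+\mathcal T(t)\sum_{i=\ell_0+1}^{\ell}\alpha_i(t)\phi_i,\qquad 0\le\ell_0\le\ell. \tag{7}
$$

We call the first $\ell_0$ modes *stationary* and the others *moving*.

The next statement applies, interval by interval, the splitting into steady-state and transient responses that underlies moment matching [2].

**Proposition 2.1.** *Let $[0,T]$ be partitioned into $n$ intervals. Suppose that on each of them $u(t)=e^{\sigma_0t}q(t)$, where $q$ is an $\mathbb R^m$-valued polynomial of degree less than $p$ that depends on the interval. Then the solution of (2) has the form (7) with $mp$ stationary and $n$ moving modes.*

*Proof.* On an interval with left endpoint $a$, set

$$
\pi(t)=e^{\sigma_0t}\sum_{j=0}^{p-1}(-1)^j(\sigma_0-\mathcal A)^{-j-1}\mathcal Bq^{(j)}(t).
$$

The sum in $\dot\pi-\mathcal A\pi$ telescopes to $\mathcal Bu$. On this interval we therefore have

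$$
y(t)=\pi(t)+\mathcal T(t)\big[\mathcal T(-a)(y(a)-\pi(a))\big].
$$

The bracket is one moving mode. The stationary modes $(\sigma_0-\mathcal A)^{-j}b_k$, with $1\le j\le p$ and $1\le k\le m$, are common to all intervals. ∎

### 2.2 Two-frame Galerkin method

Fix stationary modes in $\mathcal D(\mathcal A)$ and moving modes in $H$. They need not be linearly independent. Write the right-hand side of (7) as $V(t)\alpha(t)$, and set

$$
W\alpha=\sum_{i\le\ell_0}\alpha_i\mathcal A\phi_i,\qquad M(t)=V(t)^*V(t),\qquad N(t)=V(t)^*W.
$$

The map $\tilde V(t)=\mathcal T(-t)V(t)$ has derivative $-\mathcal T(-t)W$. Since $M=\tilde V^*\mathcal G\tilde V$, it follows that

$$
\dot M=-N-N^\top+2V^*\mathcal CV. \tag{8}
$$

We approximate the state by $\mathcal T(t)y_0+V(t)\alpha(t)$, whose residual in (2) is $V\dot\alpha-W\alpha-\mathcal Bu$. For $\varepsilon>0$, we choose $\dot\alpha$ to minimize the squared norm of the residual plus $\varepsilon|\dot\alpha|^2$. This gives

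$$
(M+\varepsilon I)\dot\alpha=N\alpha+V^*\mathcal Bu,\qquad\alpha(0)=0. \tag{9}
$$

This is a Galerkin method on a time-dependent space [4, 5], regularized as in [13]. Its error bound below has the form known from regularized approximation with redundant systems [1]. We state it so that it also covers the adjoint equation.

**Proposition 2.2.** *Let $\mathcal Q\in\mathcal L(H)$, $h\in L^2(0,T;H)$, $t_*\in\{0,T\}$ and $\varepsilon>0$. The problem*

$$
(M+\varepsilon I)\dot\alpha=N\alpha+V^*(\mathcal QV\alpha+h),\qquad\alpha(t_*)=0, \tag{10}
$$

*has a unique solution in $H^1(0,T;\mathbb R^\ell)$, and $\|V\alpha\|_\infty\le C\|h\|_{L^2}$.*

*Let $x$ be the mild solution of $\dot x=(\mathcal A+\mathcal Q)x+h$ with $x(t_*)=0$. If $x(t)=V(t)\hat\alpha(t)+\mathcal T(t)\rho(t)$ with piecewise $C^1$ functions $\hat\alpha$ and $\rho$, then*

$$
\|x-V\alpha\|_\infty\le C\big(\|\rho\|_{BV}+\sqrt\varepsilon\,\|\hat\alpha\|_{BV}\big). \tag{11}
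$$

*The constants depend only on $T$, $\|\mathcal C\|$ and $\|\mathcal Q\|$.*

*Proof.* Equation (10) is linear, its coefficients are continuous, and its mass matrix is positive definite. It is therefore uniquely solvable. Put $|e|_t^2=\|V(t)e\|^2+\varepsilon|e|^2$. Suppose that

$$
(M+\varepsilon I)\dot e=Ne+V^*(\mathcal QVe+h_1)+\varepsilon h_2
$$

on some interval. Then (8) gives

$$
\tfrac12\tfrac{\mathrm d}{\mathrm dt}|e|_t^2=\langle(\mathcal C+\mathcal Q)Ve,Ve\rangle+\langle h_1,Ve\rangle+\varepsilon h_2^\top e.
$$

By Grönwall's inequality, for $s,t$ in that interval,

$$
|e(t)|_t\le \exp\big(\|\mathcal C+\mathcal Q\||t-s|\big)\Big(|e(s)|_s+\Big|\int_s^t\big(\|h_1\|+\sqrt\varepsilon|h_2|\big)\Big|\Big). \tag{12}
$$

The choice $e=\alpha$, $h_1=h$, $h_2=0$ proves the stability bound.

Now let $e=\hat\alpha-\alpha$. The function $\mathcal T(-t)x=\tilde V\hat\alpha+\rho$ has derivative $\mathcal T(-t)(\mathcal Qx+h)$. Between the jumps, this means

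$$
V\dot{\hat\alpha}=W\hat\alpha+\mathcal Qx+h-\mathcal T\dot\rho.
$$

After applying $V^*$ and subtracting (10), we see that (12) holds with $h_1=\mathcal Q\mathcal T\rho-\mathcal T\dot\rho$ and $h_2=\dot{\hat\alpha}$.

Since $x$ is continuous, the jumps at a time $t$ satisfy $V(t)[\hat\alpha]=-\mathcal T(t)[\rho]$. Hence $|e|_t$ changes there by at most $C\|[\rho]\|+\sqrt\varepsilon|[\hat\alpha]|$. Likewise, $x(t_*)=0$ gives $|e(t_*)|_{t_*}\le C\|\rho(t_*)\|+\sqrt\varepsilon|\hat\alpha(t_*)|$. Combining these bounds with (12) and $x-V\alpha=Ve+\mathcal T\rho$ proves (11). ∎

Let $\mathcal S_\ell h=V\alpha$, where $\alpha$ solves (10) with $\mathcal Q=0$ and $t_*=0$. Let $\lambda$ solve (10) with $\mathcal Q=-2\mathcal C$, $t_*=T$ and right-hand side $-\tilde h$. By (8),

$$
\tfrac{\mathrm d}{\mathrm dt}\big(\lambda^\top(M+\varepsilon I)\alpha\big)=\langle V\lambda,h\rangle-\langle\tilde h,V\alpha\rangle.
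$$

Integration gives $\mathcal S_\ell^*\tilde h=V\lambda$. Since $-\mathcal A^*=\mathcal A-2\mathcal C$, the corresponding exact solution is $\mathcal S^*\tilde h$. Thus (11) applies to both $\mathcal S-\mathcal S_\ell$ and $\mathcal S^*-\mathcal S_\ell^*$.

## 3 Optimal control with reduced-order models

We first describe the optimal control. We then prove the two convergence theorems, and finally turn to the limits of a single frame.

### 3.1 Structure of the optimal control

By Fubini's theorem,

$$
(\mathcal Ku)(t)=\int_0^T\kappa(t,t-s)u(s)\,\mathrm ds,\qquad
\kappa(t,\tau):=\int_{\max(0,-\tau)}^{T-t}\mathcal B^*\mathcal G(s)\mathcal T(\tau)\mathcal B\,\mathrm ds. \tag{13}
$$

The last integral is oriented, so $\kappa$ is defined on $[0,T]\times[-T,T]$. In the unitary case,

$$
\kappa(t,\tau)=\big(T-t+\min(\tau,0)\big)\kappa_0(\tau),\qquad\kappa_0(\tau):=\mathcal B^*\mathcal T(\tau)\mathcal B. \tag{14}
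$$

For $\theta\in(0,1]$ and an open interval $I$, consider the rhombus

$$
R(I)=\{t\in\mathbb C:\ \operatorname{Re}t\in I,\ |\operatorname{Im}t|<\theta\operatorname{dist}(\operatorname{Re}t,\partial I)\}.
$$

For a finite set $\Sigma\subset\mathbb R$, let $\Omega_\theta(\Sigma)$ be the union of the rhombi over the intervals between consecutive points of $\Sigma$. Let $\mathcal O_\theta(\Sigma)$ be the space of bounded holomorphic functions on $\Omega_\theta(\Sigma)$, with the supremum norm $\|\cdot\|_\Sigma$. We identify these functions with their restrictions to the real axis. They may have jumps and fractional power singularities at the points of $\Sigma$.

**Assumption 1.** There are $\theta\in(0,1]$ and finite sets $\Gamma$, $\Sigma_0$, with $\{0,\pm T\}\subset\Gamma\subset[-T,T]$ and $\{0,T\}\subset\Sigma_0\subset[0,T]$, such that:

- (a) $\mathcal G$ is real analytic in the operator norm;
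- (b) $\kappa$ has a bounded holomorphic extension to $\Omega_\theta(\{0,T\})\times\Omega_\theta(\Gamma)$;
- (c) $g\in\mathcal O_\theta(\Sigma_0)$.

We fix $\mu_0>0$ and define

$$
r:=\max\big\{1,\ \dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}(\Gamma\cap(-T,T))\big\},\qquad\Sigma_{n+1}:=(\Sigma_n+\Gamma)\cap[0,T].
$$

In Sections 3.1 and 3.2, constants depend only on $\mathcal A,\mathcal B,T,\theta,\Gamma,\Sigma_0$ and $\mu_0$.

The operator $\mathcal K$ spreads singularities along the increasing sets $\Sigma_n$, much as a delay equation spreads its breakpoints [3]. The union of these sets can be dense. However, they grow only polynomially, and the angle of analyticity is preserved.

**Proposition 3.1.** *Under Assumption 1(b), we have $\#\Sigma_n\le C(1+n)^{r-1}$. Moreover, $\mathcal K$ maps $\mathcal O_\theta(\Sigma_n)$ into $\mathcal O_\theta(\Sigma_{n+1})$, with $\|\mathcal Ku\|_{\Sigma_{n+1}}\le C\|u\|_{\Sigma_n}$ uniformly in $n$.*

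*Proof.* Adding $\pm T$ produces no point of $[0,T]$ other than $0$ and $T$. If $\Gamma\cap(-T,T)=\{0\}$, then $\Sigma_n=\Sigma_0$. Otherwise, $\Gamma\cap(-T,T)$ generates a free abelian group with a basis $\gamma_1,\dots,\gamma_r$. Every point of $\Sigma_n$ has the form $t_0+\sum_in_i\gamma_i$, with $t_0\in\Sigma_0$ and integers $|n_i|\le Cn$. Once $t_0,n_2,\dots,n_r$ are fixed, at most $1+T/|\gamma_1|$ values of $n_1$ give a point of $[0,T]$. This proves the count.

Let $I$ be a component of $(0,T)\setminus\Sigma_{n+1}$. For $t\in I$, the sets $\Sigma_n$ and $t-\Gamma$ are disjoint, so the order of their points does not depend on $t$. Split the first integral in (13) at these points, and let $(p(t),q(t))$ be one of the pieces. It lies in a fixed component $I_1$ of $(0,T)\setminus\Sigma_n$. Its image under $s\mapsto t-s$ lies in a fixed component $I_2$ of $(-T,T)\setminus\Gamma$.

There are two possibilities for $p$, and the same two for $q$:

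- $p$ is a constant endpoint of $I_1$, and $I-p\subset I_2$;
- $p(t)=t-\gamma$ for an endpoint $\gamma$ of $I_2$, and $I-\gamma\subset I_1$.

Extend $p$ and $q$ to $t\in R(I)$ by these formulas. The rhombus over a subinterval lies in the rhombus over the interval. Hence each of $p(t),q(t)$ is a real vertex or an interior point of $R(I_1)$, and if both are vertices they are distinct. By convexity, the open segment between them lies in $R(I_1)$. In the same way, its image under $s\mapsto t-s$ lies in $R(I_2)$. Therefore

$$
(q-p)\int_0^1\kappa\big(t,t-p-\xi(q-p)\big)\,u\big(p+\xi(q-p)\big)\,\mathrm d\xi
$$

is holomorphic on $R(I)$ and bounded by $|q-p|\,\sup|\kappa|\,\|u\|_{\Sigma_n}$.

The difference $q-p$ is either real or equal to $\pm(t-t_1)$ for some real $t_1\notin I$. Thus $|q-p|\le\sqrt2\operatorname{Re}(q-p)$. These real parts sum to $T$, so the claim holds with $C=\sqrt2\,T\sup|\kappa|$. ∎

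We next combine Proposition 3.1 with the polynomial used in the superlinear convergence theory of conjugate gradients [24] and with geometric meshes [15].

**Proposition 3.2.** *Let Assumption 1 hold, let $0<\delta\le1/3$, and put $L=\log(1/\delta)$. There are an integer $p\le CL$ and a family $\mathcal I$ of at most $CL^r$ disjoint intervals $I=[a_I,a_I')$, with endpoints in $(0,T)$, that are independent of $\mu$ and $g$ and have the following properties. Set*

$$
\sigma_{I,j}=\sigma_0+\frac j{1000|I|},\qquad\beta_{I,j}(t)=\mathbf 1_I(t)\,e^{\sigma_{I,j}(t-a_I')},\qquad0\le j<p.
$$

*If $\mu\ge\mu_0$ and $\|g\|_{\Sigma_0}\le1$, then:*

- *(i) there are polynomials $q_I$ of degree less than $p$ with $\|\bar u-\sum_I\mathbf 1_Ie^{\sigma_0t}q_I\|_{L^2}\le C\delta$;*
- *(ii) there are $d_{I,j}\in\mathbb R^m$ with $\|\bar u-\sum_{I,j}\beta_{I,j}d_{I,j}\|_{L^2}\le C\delta$ and $\sum_{I,j}|d_{I,j}|\le CL^r\delta^{-3/4}$.*

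*Proof.* We first replace $\bar u$ by a function with finitely many singular times. The operator $\mathcal S\mathcal B$ is Hilbert–Schmidt, so $\mathcal K\ge0$ has finite trace. Let $\Lambda_1\ge\Lambda_2\ge\dots\ge0$ be its eigenvalues. Define $u_0=0$ and

$$
u_j=(\mu+\Lambda_j)^{-1}\big(g+(\Lambda_j-\mathcal K)u_{j-1}\big).
$$

By (4), we have $\bar u-u_n=\prod_{j\le n}\frac{\Lambda_j-\mathcal K}{\mu+\Lambda_j}\,\bar u$. This polynomial in $\mathcal K$ vanishes at $\Lambda_1,\dots,\Lambda_n$, and the remaining spectrum lies in $[0,\Lambda_n]$. The inequality of arithmetic and geometric means gives

$$
\|\bar u-u_n\|_{L^2}\le\Big(\prod_{j\le n}\frac{\Lambda_j}{\mu_0}\Big)\|\bar u\|_{L^2}\le C\Big(\frac{\operatorname{tr}\mathcal K}{\mu_0n}\Big)^n.
$$

Let $n\ge1$ be minimal with $(\operatorname{tr}\mathcal K/(\mu_0n))^n\le\delta$. Then $n=o(L)$ as $\delta\to0$. By Proposition 3.1,

$$
\|\bar u-u_n\|_{L^2}\le C\delta,\qquad\#\Sigma_n\le CL^{r-1},\qquad K_n:=\|u_n\|_{\Sigma_n}\le C^n\le C\delta^{-1/4}.
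$$

We now build the mesh. Put $\zeta=(1+\theta/2000)^{-1}$ and $i_*=\lceil3L/\log(1/\zeta)\rceil$. Cut each component of $(0,T)\setminus\Sigma_n$, of length $2d_0$, at the points at distance $d_0\zeta^i$ from its endpoints, $0\le i\le i_*$. Discard the two outermost pieces, and let $\mathcal I$ consist of the others. Then $\#\mathcal I\le CL^r$, and

$$
1000|I|=\tfrac\theta2\operatorname{dist}(I,\Sigma_n)\qquad\text{for }I\in\mathcal I.
$$

The discarded set has measure at most $T\delta^3$. Replacing $u_n$ by zero there causes an $L^2$ error of at most $CK_n\delta^{3/2}\le C\delta$.

Choose $p$ with $\delta^{-1/2}\le6^p<6\delta^{-1/2}$. Fix $I=[a,a')\in\mathcal I$ and put $R_0=1000|I|$. The disc $|t-a|<R_0$ lies in $\Omega_\theta(\Sigma_n)$, and $h(t)=e^{-\sigma_0t}u_n(t)$ is bounded there by $K_n$. The Taylor polynomial of $h$ at $a$ of degree $p-1$ has error at most $2K_n1000^{-p}\le C\delta$ on $I$. This proves (i).

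For (ii), use the variable $w=e^{(t-a)/R_0}$. Since $|\log w|\le\log2<1$ for $|w-1|\le1/2$, we have

$$
h(a+R_0\log w)=\sum_{j\ge0}c_j(w-1)^j,\qquad|c_j|\le2^jK_n.
$$

On $I$ we have $1\le w\le w_*:=e^{1/1000}<1.002$. Truncation to $j<p$ therefore causes an error of at most $2K_n250^{-p}\le2K_n6^{-3p}\le C\delta$. Write the truncated sum as $\sum_{j<p}c_j'w^j$. Then

$$
\sum_{j<p}|c_j'|w_*^j\le\sum_{j<p}|c_j|(1+w_*)^j\le6^pK_n\le C\delta^{-3/4}.
$$

On $I$ we have $e^{\sigma_0t}w^j=e^{\sigma_0a'}w_*^j\beta_{I,j}(t)$. Hence (ii) holds with $d_{I,j}=e^{\sigma_0a'}w_*^jc_j'$. ∎

### 3.2 Optimal control with two frames

The best approximation error can now be estimated directly.

**Theorem 3.3.** *Under Assumption 1, for all $\mu\ge\mu_0$ and $\ell\ge1$,*

$$
E_2(\ell)\le C\exp(-c\,\ell^{1/r})\,\|g\|_{\Sigma_0}.
$$

*Proof.* By linearity, Proposition 3.2(i) provides a control within $C\delta\|g\|_{\Sigma_0}$ of $\bar u$ in $L^2$. Its state is within $C\delta\|g\|_{\Sigma_0}$ of $\bar y$, uniformly in time. By Proposition 2.1, this state has the form (7) with at most $mp+2\#\mathcal I+1\le C_1L^r$ modes. For large $\ell$, choose $L=(\ell/C_1)^{1/r}$. For the remaining $\ell$, the single moving mode $y_0$ gives an error of at most $C\|g\|_{\Sigma_0}$. ∎

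The moving modes in this proof depend on the optimal control. We now construct modes that can be computed beforehand and that also capture the adjoint.

Fix $I=[a,a')\in\mathcal I$, $0\le j<p$ and $1\le k\le m$. Abbreviate $\sigma=\sigma_{I,j}$ and $\beta=\beta_{I,j}$, and set

$$
\phi=(\sigma-\mathcal A)^{-1}b_k,\qquad\chi=(\sigma+\mathcal A^*)^{-1}\phi.
$$

Both vectors lie in $\mathcal D(\mathcal A)=\mathcal D(\mathcal A^*)$. By (5), their norms are at most $\|b_k\|$. Integration of the identity $\frac{\mathrm d}{\mathrm ds}\big(e^{\sigma s}\mathcal T(-s)\phi\big)=e^{\sigma s}\mathcal T(-s)b_k$ gives

$$
\begin{aligned}
x(t)&:=\mathcal S(\beta b_k)(t)=\beta(t)\phi+\mathcal T(t)\psi(t),\\
\psi(t)&:=\mathbf 1_{[a',T]}(t)\mathcal T(-a')\phi-e^{-\sigma|I|}\mathbf 1_{[a,T]}(t)\mathcal T(-a)\phi.
\end{aligned}\tag{15}
$$

Next, we have $\mathcal T(t)^*(\mathcal S^*x)(t)=\int_t^T\mathcal T(s)^*x(s)\,\mathrm ds$ and $\frac{\mathrm d}{\mathrm ds}\big(e^{\sigma s}\mathcal T(s)^*\chi\big)=e^{\sigma s}\mathcal T(s)^*\phi$. It follows that

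$$
\begin{aligned}
(\mathcal S^*x)(t)&=-\beta(t)\chi+\mathcal T(t)\vartheta(t),\\
\vartheta(t)&:=\mathcal G(t)^{-1}\Big(\mathbf 1_{[0,a')}(t)\mathcal T(a')^*\chi-e^{-\sigma|I|}\mathbf 1_{[0,a)}(t)\mathcal T(a)^*\chi+\int_t^T\mathcal G(s)\psi(s)\,\mathrm ds\Big).
\end{aligned}\tag{16}
$$

For every triple $(I,j,k)$ we take the stationary modes $\phi,\chi$ and the moving modes $\mathcal T(-a)\phi,\mathcal T(-a')\phi$. We add moving modes for $\vartheta$ as follows.

*Unitary case.* We add $\mathcal T(-a)\chi$ and $\mathcal T(-a')\chi$. Since $\mathcal G$ is the identity, $\vartheta$ is a combination of the four moving modes with amplitudes of $BV$ norm at most $C$.

*General case.* On each of the intervals $[0,a)$, $[a,a')$ and $[a',T]$, the function $\vartheta$ agrees with

$$
\mathcal G(t)^{-1}\Big(\xi_1+\int_t^T\mathcal G(s)\xi_2\,\mathrm ds\Big)
$$

for constant vectors $\xi_1,\xi_2$ of norm at most $C$. By Assumption 1(a), these three functions are holomorphic and bounded by $C$ in a fixed ellipse with foci $0$ and $T$. Their Chebyshev coefficients on $[0,T]$ therefore decay geometrically. Truncation at degree $\lceil CL\rceil$ gives an error of at most $C\delta^2$ in $C^1([0,T];H)$. We add the retained coefficients as moving modes.

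With these modes, we minimize

$$
J_\ell(u)=J(0)-\langle g,u\rangle_{L^2}+\frac12\int_0^T\alpha^\top M\alpha\,\mathrm dt+\frac\mu2\|u\|_{L^2}^2\quad\text{subject to (9)} \tag{17}
$$

over all $u\in L^2(0,T;\mathbb R^m)$. This is (1) with $\|\mathcal S\mathcal Bu\|_{L^2}^2$ replaced by $\|\mathcal S_\ell\mathcal Bu\|_{L^2}^2$. Computing $g$ takes one full state solve and one full adjoint solve. Separating the control-independent parts of the state and the adjoint is familiar from POD, cf. [23].

**Theorem 3.4.** *Let Assumption 1 hold and let $0<\delta\le1/3$. The modes above depend only on $\delta,\mathcal A,\mathcal B,T,\theta,\Gamma,\Sigma_0$ and $\mu_0$. Their number satisfies*

$$
\ell\le C\log^{r+2}(1/\delta),\qquad\text{and}\qquad\ell\le C\log^{r+1}(1/\delta)\ \text{ in the unitary case}.
$$

*For all $\mu\ge\mu_0$ and $0<\varepsilon\le\delta^4$, problem (17) has a unique minimizer $\bar u_\ell$. With $\bar y_\ell=\mathcal T(\cdot)y_0+\mathcal S_\ell\mathcal B\bar u_\ell$, we have*

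$$
\|\bar u-\bar u_\ell\|_{L^2}+\|\bar y-\bar y_\ell\|_\infty\le C\delta\|g\|_{\Sigma_0},\qquad0\le J(\bar u_\ell)-J(\bar u)\le C\delta^2\|g\|_{\Sigma_0}^2.
$$

*Proof.* There are at most $CL^{r+1}$ triples $(I,j,k)$. Each contributes six modes in the unitary case and at most $CL$ modes in general. This proves the dimension bounds.

The operator $\mathcal K_\ell=\mathcal B^*\mathcal S_\ell^*\mathcal S_\ell\mathcal B$ is nonnegative. By Proposition 2.2, its norm is at most $C$, whatever the modes and $\varepsilon$. Hence (17) has the unique minimizer $\bar u_\ell=(\mu+\mathcal K_\ell)^{-1}g$. From (4) we obtain

$$
(\mu+\mathcal K_\ell)(\bar u_\ell-\bar u)=(\mathcal K-\mathcal K_\ell)\bar u. \tag{18}
$$

The errors in the control and the state are linear in $g$, so we may assume $\|g\|_{\Sigma_0}\le1$.

We first estimate the model error for a single triple. Formula (15) represents $x$ exactly by the modes, with amplitudes of $BV$ norm at most $C$. Thus (11), with $\rho=0$, gives

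$$
\|(\mathcal S-\mathcal S_\ell)(\beta b_k)\|_\infty\le C\sqrt\varepsilon\le C\delta^2. \tag{19}
$$

Formula (16) represents $\mathcal S^*x$ with a remainder satisfying $\|\rho\|_{BV}\le C\delta^2$. In the general case, the amplitudes are $-\beta$ and at most $CL$ Chebyshev polynomials of degree at most $CL$, each cut off to an interval. Hence $\|\hat\alpha\|_{BV}\le CL^2$ in both cases, and (11) yields

$$
\|(\mathcal S^*-\mathcal S_\ell^*)x\|_\infty\le CL^2\delta^2.
$$

For the $k$th unit vector $e_k\in\mathbb R^m$, we have

$$
(\mathcal K-\mathcal K_\ell)(\beta e_k)=\mathcal B^*(\mathcal S^*-\mathcal S_\ell^*)x+\mathcal B^*\mathcal S_\ell^*(\mathcal S-\mathcal S_\ell)(\beta b_k).
$$

The $L^2$ norm of this function is therefore at most $CL^2\delta^2$.

Now let $v=\sum_{I,j}\beta_{I,j}d_{I,j}$ be given by Proposition 3.2(ii). Summing over the triples and using (18), we find

$$
\mu\|\bar u_\ell-\bar u\|_{L^2}\le C\|\bar u-v\|_{L^2}+\|(\mathcal K-\mathcal K_\ell)v\|_{L^2}\le C\delta+CL^{r+2}\delta^{5/4}\le C\delta. \tag{20}
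$$

For the state, write

$$
\bar y-\bar y_\ell=\mathcal S\mathcal B(\bar u-v)+(\mathcal S-\mathcal S_\ell)\mathcal Bv+\mathcal S_\ell\mathcal B(v-\bar u_\ell).
$$

By stability, (19) and (20), each term has supremum norm at most $C\delta$. Finally,

$$
J(\bar u_\ell)-J(\bar u)=\tfrac12\langle(\mu+\mathcal K)(\bar u_\ell-\bar u),\bar u_\ell-\bar u\rangle_{L^2}\le C\frac{\mu+\|\mathcal K\|}{\mu^2}\,\delta^2\le C\delta^2.\qquad∎
$$

**Remark 3.5.** The mass matrix $M(t)$ is singular at the mesh points. At $t=a$, the stationary mode $\phi$ coincides with the transported mode $\mathcal T(t-a)\phi$. Their amplitudes in (15) can therefore jump without changing the state, and this is how the actuator launches a new wave. Estimate (11) shows that the regularized model follows such a jump with error $O(\sqrt\varepsilon)$. The modes are used as defined, without normalization.

### 3.3 Limits of a single frame

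Let $\mathcal T$ be unitary and $m=1$, and write $b=b_1$. By Stone's theorem, $\mathcal T(t)=\int e^{\mathrm i\omega t}\,\mathrm dP(\omega)$ for a spectral measure $P$. Put $\nu=\|P(\cdot)b\|^2$ and

$$
w_j=\Big(\int_{[j,j+1)}\omega^{-2}\,\mathrm d\nu(\omega)\Big)^{1/2},\qquad j\ge1.
$$

Let $w_1^*\ge w_2^*\ge\dots$ be the nonincreasing rearrangement of this sequence. The proof below uses that the energy in a frequency band is invariant under the group. Such invariants are standard in multi-reference alignment [20].

**Theorem 3.6.** *Let $\mathcal T$ be unitary, $m=1$ and $y_0=0$. Assume that $\bar u$ is absolutely continuous and $\bar u(0)\ne0$. Then there are $c>0$ and $n_0\in\mathbb N$, depending on $\bar u$, such that*

$$
E_1(\ell)\ge c\,w^*_{n_0\ell^2}\qquad\text{for all }\ell\ge1. \tag{21}
$$

*If Assumption 1(b) also holds, then the following are equivalent:*

- *(i) $E_0$ decays superalgebraically;*
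- *(ii) $E_1$ decays superalgebraically;*
- *(iii) $b\in\mathcal D(\mathcal A^n)$ for every $n$.*

*Proof.* We begin with (21). After scaling, we may assume $\bar u(0)=1$. We have $\bar y(t)=\int h(t,\omega)\,\mathrm dP(\omega)b$ with $h(t,\omega)=\int_0^te^{\mathrm i\omega(t-s)}\bar u(s)\,\mathrm ds$. Integration by parts gives

$$
\mathrm i\omega h(t,\omega)=e^{\mathrm i\omega t}-\bar u(t)+\int_0^te^{\mathrm i\omega(t-s)}\dot{\bar u}(s)\,\mathrm ds.
$$

Let $\eta=1/52$. Choose $q\in\mathbb N$ so large that $t_0=2\pi/q$ satisfies $t_0\le T$ and $t_0+2\int_0^{t_0}|\dot{\bar u}|\le\eta$. Then $|\mathrm i\omega h-(e^{\mathrm ijt}-1)|\le\eta$ for $t\le t_0$ and $\omega\in[j,j+1)$. With $P_j=P([j,j+1))$, this implies

$$
\big|\,\|P_j\bar y(t)\|-w_j|e^{\mathrm ijt}-1|\,\big|\le\eta w_j\qquad\text{for }0\le t\le t_0. \tag{22}
$$

Let $Y$ have the form (6), with error $E=\|\bar y-Y\|_{L^2}<\infty$. Set

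$$
Z=\{t\in[0,t_0]:\|\bar y(t)-Y(t)\|\le E/\sqrt{\eta t_0}\}.
$$

The complement of $Z$ in $[0,t_0]$ has measure at most $\eta t_0$. Put $C_0=\eta^{-3/2}t_0^{-1/2}$. For every $j\ge4q$ with $w_j>C_0E$, define

$$
F_j(t)=\mathbf 1_Z(t)\,\|P_jY(t)\|^2/w_j^2.
$$

Since $\mathcal T(z)$ is unitary and commutes with $P_j$, each $F_j$ is a linear combination of the functions $\mathbf 1_Z\alpha_i\alpha_k$. The $F_j$ therefore span a space $X$ of dimension at most $\ell^2$.

By (22), $\sqrt{F_j}$ differs from $|e^{\mathrm ijt}-1|$ by at most $2\eta$ on $Z$. Hence $0\le F_j\le5$, and the mean of $\big|F_j-|e^{\mathrm ijt}-1|^2\big|$ over $[0,t_0]$ is at most $9\eta+4\eta=1/4$. The mean of

$$
|e^{\mathrm ijt}-1|^2e^{-\mathrm ijt}=2e^{-\mathrm ijt}-1-e^{-2\mathrm ijt}
$$

differs from $-1$ by at most $5/(jt_0)\le1/4$. In $L^2([0,t_0],\mathrm dt/t_0)$ we thus have $|\langle F_j,e^{\mathrm ijt}\rangle|\ge1/2$. The projection of $e^{\mathrm ijt}$ onto $X$ consequently has norm at least $1/10$.

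Within a residue class modulo $q$, these exponentials are orthonormal, so their squared projections sum to at most $\dim X$. Hence at most $4q+100q\ell^2$ indices satisfy $w_j>C_0E$. This proves (21) with $n_0=105q$.

We turn to the equivalence. Since $E_1\le E_0$, (i) implies (ii). If (iii) holds, then $s\mapsto\mathcal T(s)b$ is smooth. It is therefore approximated superalgebraically, uniformly on $[0,T]$, by $H$-valued polynomials of degree less than $\ell$. Inserting them into $\bar y(t)=\int_0^t\mathcal T(s)b\,\bar u(t-s)\,\mathrm ds$ gives approximations in the span of their $\ell$ coefficients. This proves (i).

It remains to show that (ii) implies (iii). By (21), the sequence $w^*$ decays superalgebraically, and we must remove the rearrangement. By (14), we have $\kappa_0=-\partial_t\kappa(T/2,\cdot)\in\mathcal O_\theta(\Gamma)$. Cauchy's estimates give $|\kappa_0^{(n)}(\tau)|\le C_n|\tau|^{-n}$ in a fixed punctured neighborhood of $0$.

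Choose a Schwartz function $\varphi\ge0$ with $\varphi\ge1$ on $[-1,1]$ whose Fourier transform $\hat\varphi$ is supported in this neighborhood. Set $\Psi=\varphi*\nu$. Up to constants, $\Psi^{(n)}$ is the Fourier transform of the compactly supported function $\tau^n\hat\varphi(\tau)\kappa_0(\tau)$, which belongs to $W^{n,\infty}(\mathbb R)$. Hence

$$
|\Psi^{(n)}(\omega)|\le C_n\omega^{-n}\qquad\text{for }\omega\ge1. \tag{23}
$$

Fix $s\in\mathbb N$, put $n=4s$, and let $j$ be large. Only $O(j^{1/8})$ indices $i$ satisfy $w_i>j^{-s}$. The points within distance $j^{1/4}$ of the corresponding bands $[i,i+1)$ form a set of measure $O(j^{3/8})$. Outside this set, we can choose $n$ points $\omega_1,\dots,\omega_n\in[j,j+\sqrt j]$ with mutual distances at least $\sqrt j/(2n)$.

Every band within distance $j^{1/4}$ of one of these points has mass at most $Cj^{2-2s}$. Since $\varphi$ decays rapidly and $\nu$ is finite, we obtain $\Psi(\omega_k)\le Cj^{2-2s}$ for all $k$. Lagrange interpolation at these points, with the remainder bounded by (23), gives

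$$
\nu([j,j+1))\le\Psi(j)\le Cj^{2-2s}+Cj^{n/2}j^{-n}\le Cj^{2-2s}.
$$

Here $s$ is arbitrary, and $\nu$ is symmetric because $\kappa_0$ is real. All moments of $\nu$ are therefore finite, which is (iii). ∎

**Remark 3.7.** In the setting of Theorem 3.6, with $b\neq0$, the condition $\bar u(0)\ne0$ excludes only a hyperplane of targets. Indeed, $\bar u$ is continuous and $\bar u(0)$ is linear in $y_{\mathrm d}$. For $y_{\mathrm d}(t)=\mathcal T(t)b$, put $x=\bar y-y_{\mathrm d}$. Then $\mu\bar u=-\mathcal B^*\mathcal S^*x$, and

$$
\|x\|_{L^2}^2=\langle x,\mathcal S\mathcal B\bar u-\mathcal T(\cdot)b\rangle_{L^2}=-\mu\|\bar u\|_{L^2}^2+\mu\bar u(0).
$$

Thus $\mu\bar u(0)=2J(\bar u)>0$ for every $\mu>0$.

## 4 Application to transport equations

We now verify Assumption 1 for (3) on $H=L^2(\mathbb T^d)$. We call a function on $\mathbb T^d$, or on $[0,T]\times\mathbb T^d$, *bounded subanalytic* if it is bounded and its graph over a closed period cell is a subanalytic set. Examples are indicator functions of balls and polyhedra, finite element functions, and their translates along polygonal paths.

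We use three published facts about globally subanalytic functions.

- **(F1)** This class contains the restrictions of analytic functions to compact boxes, and the functions whose graph is a bounded subanalytic set. It is closed under sums, products and compositions [11, 12].
- **(F2)** Such a function of one variable is analytic outside a finite set. On either side of any point $t_0$, it is a convergent Laurent series in $|t-t_0|^{1/q}$ with finite principal part, for some $q\in\mathbb N$ [11, 12].
- **(F3)** If $F(t,x)$ belongs to the class and is integrable in $x$ for every $t$, then $\int F(t,x)\,\mathrm dx$ is a finite sum of products of globally subanalytic functions of $t$ and logarithms of positive ones. See [10] and [9, Theorem 1.3].

**Theorem 4.1.** *Let $f$ and $f_0$ be real analytic on $\mathbb T^d$, and let $b_1,\dots,b_m$, $y_0$ and $y_{\mathrm d}$ be bounded subanalytic. Then Assumption 1 holds for every $T>0$, with $\Gamma$, and hence $r$, independent of $y_0$ and $y_{\mathrm d}$. In particular, Theorems 3.3 and 3.4 apply to (3) for every $\mu_0>0$. If the group is unitary, then $\bar u$ is also absolutely continuous.*

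*Proof.* We first consider parameter integrals. Let $F(t,x)$ be a bounded, globally subanalytic function on a compact box. By (F2) and (F3), the function $t\mapsto\int F(t,x)\,\mathrm dx$ is analytic outside a finite set. On either side of any $t_0$, it is a finite sum

$$
\sum_ih_i(s^{1/q})(\log s)^i,\qquad s=|t-t_0|,
$$

with each $h_i$ meromorphic at $0$. Boundedness excludes the terms $s^a(\log s)^i$ with $a<0$ or $a=0<i$. The sum therefore extends boundedly and holomorphically to a small sector at $t_0$, and its derivative is integrable near $t_0$. Let $\Sigma$ be any finite subset of the parameter interval that contains its endpoints and the points where the integral is not analytic. By compactness, the integral belongs to $\mathcal O_\theta(\Sigma)$ for all small $\theta$.

Let $\Phi_t$ be the flow of $f$. It is analytic in $(t,x)$, and

$$
(\mathcal T(t)\phi)(x)=a(t,x)\phi(\Phi_{-t}x),\qquad a(t,x)=\exp\Big(-\int_0^tf_0(\Phi_{-s}x)\,\mathrm ds\Big).
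$$

The generator has the form assumed in Section 2, where $\mathcal C$ is multiplication by $\frac12\operatorname{div}f-f_0$. The operator $\mathcal G(t)$ is multiplication by the analytic function

$$
\gamma_t(x)=a(t,\Phi_tx)^2\det D\Phi_t(x).
$$

This proves (a). Furthermore,

$$
g_k(t)=\int_t^T\big\langle\mathcal T(s-t)b_k,\ y_{\mathrm d}(s)-\mathcal T(s)y_0\big\rangle\,\mathrm ds
$$

is, by (F1), a parameter integral of the kind just considered. This proves (c).

For (b), we need the singular set and the angle to be uniform in the weight $\gamma_t$. Let $X$ be the Banach space of bounded holomorphic periodic functions on a strip around $\mathbb R^d$ in $\mathbb C^d$. If the strip is thin enough, $t\mapsto\gamma_t$ is a bounded holomorphic map into $X$ on a convex complex neighborhood $D$ of $[0,T]$. Define the bounded linear map

$$
\mathcal R\colon X\to C([-T,T];\mathbb C^{m\times m}),\qquad(\mathcal R\gamma)(\tau)=\mathcal B^*\gamma\,\mathcal T(\tau)\mathcal B.
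$$

The real and imaginary parts of each entry of $\mathcal R\gamma$ are parameter integrals as above.

For $\tau\in(-T,T)$, let $X_\tau$ be the subspace of all $\gamma$ for which $\mathcal R\gamma$ is analytic at $\tau$. It is the union over $n$ of the sets where $\mathcal R\gamma$ extends to the disc of radius $1/n$ about $\tau$ with bound $n$. These sets are closed by Montel's theorem. Hence $X_\tau$ is either $X$ or meagre. If it were meagre for infinitely many $\tau$, Baire's theorem would give a $\gamma$ for which $\mathcal R\gamma$ has infinitely many singular points, which is impossible. The set

$$
\Gamma=\{0,\pm T\}\cup\{\tau:X_\tau\ne X\}
$$

is therefore finite.

Consider now the sets of all $\gamma$ for which $\mathcal R\gamma$ belongs to $\mathcal O_{1/n}(\Gamma)$ with norm at most $n$. By the first paragraph, they cover $X$. They are convex and symmetric, and they are closed by Montel's theorem. By Baire's theorem, one of them contains a ball about $0$. Thus $\mathcal R\colon X\to\mathcal O_\theta(\Gamma)$ is bounded for small $\theta$.

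It follows that $\mathcal B^*\mathcal G(s)\mathcal T(\tau)\mathcal B=(\mathcal R\gamma_s)(\tau)$ is bounded and holomorphic on $D\times\Omega_\theta(\Gamma)$. Decrease $\theta$ so that $\Omega_\theta(\{0,T\})\subset D$. On each rhombus of $\Omega_\theta(\Gamma)$, the lower limit in the definition of $\kappa$ is either $0$ or $-\tau$. Both limits are holomorphic with values in $D$, and integration along the segment between them proves (b).

Finally, $g$ and $\kappa_0=\mathcal R1$ are continuous and piecewise analytic with integrable derivatives. They are therefore absolutely continuous. In the unitary case, (13) and (14) show that $\mathcal K\bar u$ is absolutely continuous, and so is $\bar u=(g-\mathcal K\bar u)/\mu$. ∎

The choices $f_0=0$ and $f_0=\operatorname{div}f$ give the Koopman and Perron–Frobenius groups of [7, Remark 3.6], for analytic vector fields. For one-dimensional periodic advection with constant speed and piecewise polynomial actuators on a uniform grid, $\kappa_0$ is piecewise polynomial with equidistant knots. In that case we may take $r=1$.

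**Example 4.2.** Consider $\partial_ty+\partial_xy=b(x)u(t)$ with period $2\pi$, and let

$$
b(x)=\max(0,\tfrac\pi2-|x|)\ \text{ on }[-\pi,\pi],\qquad y_0=0,\qquad y_{\mathrm d}(t,x)=b(x-t).
$$

The actuator lies in $\mathcal D(\mathcal A)$, as required in [7]. The function $\kappa_0$ is piecewise cubic with knots in $\frac\pi2\mathbb Z$, so $r=1$. By Theorem 4.1 and Remark 3.7, the hypotheses of Theorem 3.6 hold.

For $j\ne0$ we have $\int_{-\pi}^\pi b(x)e^{-\mathrm ijx}\,\mathrm dx=2(1-\cos(j\pi/2))/j^2$. Hence $w_j=\sqrt{2/\pi}\,j^{-3}$ for odd $j$. For every $T>0$ and $\mu>0$, Theorems 3.3 and 3.6 give

$$
E_0(\ell)\ge E_1(\ell)\ge c\,\ell^{-6},\qquad E_2(\ell)\le Ce^{-c\ell}.
$$

Every ROM of the form (6) thus needs at least $c\,\delta^{-1/6}$ modes to approximate the optimal state to accuracy $\delta$, however its modes and path are obtained. The model of Theorem 3.4 reaches this accuracy for both the state and the control with $O(\log^2(1/\delta))$ modes.

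## 5 Conclusion and outlook

For linear transport on a torus with analytic coefficients, finitely many actuators and bounded subanalytic data, two frames give reduced optimal control problems of polylogarithmic dimension. These problems are strictly convex for every control cost, and their modes are fixed before the optimization starts. With one frame, the number of modes needed for the optimal state can grow like a power of $1/\delta$, even for a hat-shaped actuator.

Several questions remain open. We do not know whether the exponents in Theorems 3.3 and 3.4 are optimal. The constants are not optimized and depend on $\mu_0$, the actuators and the singular sets, so the results do not predict run times at moderate accuracy. The analysis is continuous in time and assumes that the group and its resolvents are evaluated exactly offline. Fully discrete estimates, control constraints and paths determined by the reduced dynamics are natural next steps.
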